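\documentclass[envcountsect,envcountsame]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}

\newcommand{\Nat}{\mathbb N}
\newcommand{\agents}{\mathcal A}
\newcommand{\act}{\mathbb A}
\newcommand{\acro}[1]{\textsc{#1}}
\newcommand{\catld}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\catlb}[1]{[\![ #1]\!]}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\exptime}{\ensuremath{\mathsf{EXPTIME}}}
\newcommand{\twoexptime}{\ensuremath{\mathsf{2EXPTIME}}}

\title{Any number can play: a dichotomy for ATL over crowds that change roles but not sides}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We extend concurrent game structures with roles to open systems with two unbounded crowds of anonymous agents and perfect information. Agents change roles, crowds recruit newcomers, and actions are guarded by Presburger tests on head counts. Apart from these tests, transitions see only whether an action received votes, and how many modulo a constant. For formulas in which each crowd stays on one side of the strategic quantifiers, we determine which sets of tests, closed under substituting constants, have a decidable model checking problem. The criterion is that no test can force a group to be small. It is met by all monotone tests, such as one crowd outnumbering the other. If it holds, model checking is \exptime-complete for \acro{atl} and \twoexptime-complete for \acro{atl}$^*$. If it fails, or if a crowd may change sides, model checking is undecidable. For systems with monotone tests and without recruitment or modular counting, we also bound the number of agents needed against $\ell$ opponents, and show that it is undecidable whether this number is polynomial in $\ell$.
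\end{abstract}

\section{Introduction}

Alternating-time temporal logic (\acro{atl}) \cite{AHK} expresses what coalitions of agents can enforce. Its model checking problem is polynomial in an explicitly listed model, but such a model is exponential in the number of agents \cite{JD}. Dyrkolbotn, Ka\'zmierczak, Parmann and Pedersen \cite{DKPP} proposed to group agents into \emph{roles}, and to let transitions depend only on how many votes each action receives in each role. For fixed numbers of states, roles and actions, their concurrent game structures with roles (\acro{rcgs}) grow polynomially with the number of agents.

Each number of agents still gives a different model, and one would like to verify all of them at once. In general this is undecidable \cite{KL}, but two positive results mark out the ground. De Masellis and Goranko \cite{DG} allow unboundedly many agents both in the coalition and against it, and count votes by Presburger formulas. Their agents have no local state, so they cannot change roles. Bertrand, Dewaskar, Genest, Gimbert and Godbole \cite{BDGGG} allow local states and prove an \exptime-completeness theorem. They consider one population playing against a single controller, with a synchronization objective and no counting. When both sides have unboundedly many agents that change roles, both players control unbounded counters, with zero tests, transfers and comparisons.

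We show that such systems can nevertheless be verified, and we determine how much counting they can bear. Our structures have finitely many named agents and two \emph{crowds}, all with perfect information. A crowd may recruit any finite number of agents at designated states, possibly infinitely often. The transition function sees which actions received votes, and the vote counts modulo a constant. All other counting is done by Presburger tests that guard actions. We consider \emph{partisan} formulas, in which one crowd always acts for the formula and the other always against it.

The main result, Theorem~\ref{thm:main}, is a dichotomy for sets of tests closed under substituting constants. Either some test has a \emph{cap}, meaning that it can force a group of agents to be small, and partisan model checking is undecidable. Or no test has one, and the problem is \exptime-complete for \acro{atl} and \twoexptime-complete for \acro{atl}$^*$. The latter is the complexity of \acro{atl}$^*$ on ordinary finite structures. Having a cap is a decidable property of a test, and quotas and weighted majority contests between the two crowds have no caps. The restriction to partisan formulas cannot be dropped (Proposition~\ref{prop:sides}).

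We then ask how many agents a coalition needs against $\ell$ opponents, in systems with monotone tests and without recruitment or modular counting. This number is eventually infinite, or bounded, or lies between a root of $\log\ell$ and the exponential of a polynomial in $\ell$ (Theorem~\ref{thm:gap}). One can decide which case holds, but not whether linearly or polynomially many agents suffice (Proposition~\ref{prop:poly}).

Section~\ref{sec:sem} defines the structures and their semantics. Section~\ref{sec:equiv} reduces them to finite games, Section~\ref{sec:mc} proves the results just described, and Section~\ref{sec:concl} discusses related work.

\section{Role-based semantics for open systems}\label{sec:sem}

We use the state formulas $\phi$ and path formulas $\psi$ of \acro{atl}$^*$ \cite{AHK}:
\[
\phi ::= p \mid \neg\phi \mid \phi\wedge\phi \mid \catld{A}\psi, \qquad
\psi ::= \phi \mid \neg\psi \mid \psi\wedge\psi \mid \bigcirc\psi \mid \Box\psi \mid \psi\,\mathcal U\,\psi .
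\]
In \acro{atl} the path formulas are only $\bigcirc\phi$, $\Box\phi$ and $\phi\,\mathcal U\,\phi'$. Other connectives are abbreviations. We let $\Nat$ contain $0$ and write $[m]=\{1,\dots,m\}$.

The \emph{$m$-classes} are the set $\{0\}$ and the sets $\{a,a+m,a+2m,\dots\}$ for $a\in[m]$. They partition $\Nat$. The class of a sum is determined by the classes of the summands, so classes can be added. If $\mu$ divides $m$, every $m$-class lies in one $\mu$-class.

\subsection{Tests and caps}

A \emph{test} is a Boolean combination $T(z_1,\dots,z_d)$ of linear inequalities and linear congruences with integer coefficients. Its arguments range over $\Nat$, and each is marked as \emph{own} or \emph{opposing}. Own arguments will count members of the crowd that wants the test to hold, and opposing arguments members of the other crowd. The \emph{modulus} $\mu$ of $T$ is the least common multiple of the moduli in it, or $1$ if there are none.

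List the arguments in any order $z_1,\dots,z_d$ and choose $\mu$-classes $K_1,\dots,K_d$. Let $\mathsf Q_j$ be $\exists$ if $z_j$ is own and $\forall$ otherwise. For $0\le j\le d$ put
\[
T_j(z_1,\dots,z_j) \;=\; \mathsf Q_{j+1} z_{j+1}\in K_{j+1}\ \cdots\ \mathsf Q_d z_d\in K_d:\ T(z_1,\dots,z_d).
\]
This describes a game in which the two sides choose their numbers in the listed order. Given $z_1,\dots,z_{j-1}$, call a value $z_j\in K_j$ \emph{good} if it wins for the side choosing it. That is, $T_j$ is true if the argument is own, and false if it is opposing.

\begin{definition}\label{def:cap}
A test \emph{has a cap} if, for some order and classes, some $j$ with $K_j\ne\{0\}$ and some values $z_1,\dots,z_{j-1}$, the set of good values of $z_j$ is finite and non-empty. Otherwise it is \emph{cap-free}.
\end{definition}

There are finitely many orders and classes, so having a cap is expressed by a sentence of Presburger arithmetic and is decidable.

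Call a test \emph{monotone} if it stays true when an own argument grows or an opposing argument shrinks. Monotone tests are cap-free, since their good values are upward closed in $K_j$. With $z,z'$ own and $y$ opposing, examples are $z\ge 100$ and $2z+z'>3y$. Some cap-free tests are not monotone, for instance congruences, $z\ne z'$ and $|z-z'|\ge y$. The tests $z=1$, $z>z'$ and $z=y$ have caps.

The next lemma says that with a cap-free test it never hurts to choose a number much larger than all earlier ones.

\begin{lemma}\label{lem:dom}
Let $T$ be cap-free, and let $c$ be a positive integer exceeding the absolute values of all numbers in its inequalities. Fix an order and classes. Given $z\in K_1\times\dots\times K_d$, call $z_j$ \emph{dominant} if $z_j=0$ or $z_j\ge c(1+z_1+\dots+z_{j-1})$.
\begin{enumerate}
\item[(a)] If $T_0$ is true and all own arguments are dominant, then $T(z)$ is true.
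\item[(b)] If $T_0$ is false and all opposing arguments are dominant, then $T(z)$ is false.
\end{enumerate}
Moreover, $T_0$ can be evaluated in polynomial time.
\end{lemma}

\begin{proof}
By downward induction on $j$ we construct a quantifier-free formula for $T_j$. Its congruences have moduli dividing $\mu$, and its inequalities are inequalities of $T$ with some variables set to $0$.

Suppose we have it for $T_j$. If $K_j=\{0\}$, substitute $0$ for $z_j$. Otherwise fix $z_1,\dots,z_{j-1}$. Every atom has the same truth value for all dominant $z_j\in K_j$: an inequality containing $z_j$ is decided by the sign of its coefficient, and a congruence sees only the class of $z_j$. So $T_j$ is constant on these values, which form a cofinite subset of $K_j$. The set of good values is empty or infinite, so this constant is the truth value of $T_{j-1}$. We therefore get a formula for $T_{j-1}$ by replacing each inequality containing $z_j$ by its eventual truth value, and $z_j$ by $\min K_j$ in the congruences. This evaluates $T_0$ in polynomial time.

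We have also shown that $T_j$ and $T_{j-1}$ agree whenever $z_j$ is dominant. In (a), truth thus passes from $T_{j-1}$ to $T_j$ at own arguments. It passes at opposing arguments because they are universally quantified. Part (b) is dual.\qed
\end{proof}

\subsection{Open concurrent game structures with roles}

Let $R=R_1\uplus R_2$ be a finite set of roles, where $R_i$ is reserved for crowd $C_i$. For head counts $x\in\Nat^R$ and $X\subseteq R$, let $x(X)=\sum_{r\in X}x(r)$. A \emph{guard for $C_i$} is a test $T$ with pairwise disjoint sets $X_1,\dots,X_d$, where $X_j\subseteq R_i$ for own arguments and $X_j\subseteq R_{3-i}$ for opposing ones. It \emph{holds} at $x$ if $T(x(X_1),\dots,x(X_d))$ is true.

\begin{definition}
An \emph{open \acro{rcgs}} is a tuple $H=\langle\agents,R_1,R_2,Q,q_0,\Pi,\pi,\act,g,J,m,\delta,\rho\rangle$ where:
\begin{itemize}
\item $\agents$ is a finite set of named agents, and $R_1,R_2$ are as above.
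\item $Q$ is a finite set of states, $q_0$ is initial, and $\pi:Q\to\wp(\Pi)$ labels states with propositions.
\item $\act:Q\times(\agents\cup R)\to\Nat^+$ gives the number of actions of each named agent and each role.
\item $g$ attaches a guard for $C_i$ to some triples $(q,r,a)$ with $r\in R_i$ and $2\le a\le\act(q,r)$. Action $1$ is never guarded.
\item $J(q)\subseteq R$ is the set of roles that newcomers may join at $q$.
\item $m\ge1$ is a modulus.
\item $\delta$ returns the next state. Its input is a state $q$, an action for each named agent, an $m$-class for each pair $(r,a)$ with $a\in[\act(q,r)]$, and an $m$-class for each $r\in J(q)$.
\item $\rho(q,r,a,q')$ is the next role of an agent that plays $a$ in role $r$ when the state changes from $q$ to $q'$. It belongs to the same crowd as $r$.
\end{itemize}
The structure is \emph{closed} if every $J(q)$ is empty.
\end{definition}

In the size $|H|$, numbers of actions are written in unary, $m$ and the coefficients of tests in binary, and $\delta$ is a Boolean circuit. Agents that leave the system are modelled by a role that nothing depends on. We say that they are \emph{retired}.

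\begin{example}
Two railway companies share a network run by a named controller. A role consists of a company and a station. At each step a train stays or requests a line, and it moves if the controller opens that line. A train may enter a contested junction only if its company has at least as many trains waiting there as the rival has, which is the guard $z\ge y$. In some states a company may put new trains into its depot. One open \acro{rcgs} describes this system for all fleet sizes, and its test is cap-free. By contrast, the rule ``exactly one train tries to enter'' from the first example of \cite{DKPP} has a cap.
\end{example}

\begin{example}\label{ex:attrition}
Each crowd recruits once. Then the crowds take turns retiring at least one agent, and the first that cannot do so loses. The crowd that recruits last wins. This cannot be seen from the occupied roles alone, since in that view both crowds can go on forever. An exact abstraction must record who recruited when, and whose supply is being drained.
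\end{example}

\subsection{Semantics of ATL}

A \emph{configuration} is a pair $(q,x)\in Q\times\Nat^R$. There each named agent chooses an action and each crowd chooses a \emph{vote}. A vote of $C_i$ gives numbers $v(r,a)\in\Nat$ with $\sum_a v(r,a)=x(r)$ for each $r\in R_i$, where $v(r,a)=0$ if $(q,r,a)$ has a guard that fails at $x$. It also gives a number $w(r)\in\Nat$ of newcomers for each $r\in J(q)\cap R_i$. Put $w(r)=0$ outside $J(q)$. The next state $q'$ is computed by $\delta$ from $q$, the named actions and the classes of these numbers. The next head counts are
\[
x'(r') = w(r')+\sum_{(r,a)\,:\,\rho(q,r,a,q')=r'} v(r,a).
\]
This is a countable concurrent game structure with players $\agents\cup\{C_1,C_2\}$. We interpret formulas on it as in \cite{AHK}, with perfect information and perfect recall. Thus $\catld A\psi$ holds if $A$ has a strategy all of whose outcomes satisfy $\psi$. We write $H\models\phi$ if $\phi$ holds at $(q_0,\mathbf 0)$.

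\begin{definition}
A formula is \emph{partisan} if every coalition in the scope of an even number of negations contains $C_1$ but not $C_2$, and every coalition in the scope of an odd number contains $C_2$ but not $C_1$.
\end{definition}

Named agents may change sides freely. For example,
\[
\catld{C_1,\mathit{ctr}}\Box(\mathit{request}\to\catld{C_1}\Diamond\mathit{served})
\]
is partisan. If there are no roles, the crowds are dummies and every formula is equivalent to a partisan one.

Quantification over the number of agents is a special case of recruitment. Add two initial states at which first $C_2$ and then $C_1$ recruits. Then $\catld{C_1}{\bigcirc}\catld{C_1}{\bigcirc}\phi$ says that for every number of opponents, some number of allies makes $\phi$ true. Any alternation in which each side chooses its own numbers is expressed in the same way.

\section{Equivalence between open RCGS and finite games}\label{sec:equiv}

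Throughout this section all tests are cap-free. We turn a structure and a partisan formula into a turn-based game, and replace its head counts by qualitative information. We then show that the resulting game is a finite parity game and that it has the same winner.

We use three standard facts. Parity games on arbitrary graphs are positionally determined, and those with $N$ nodes and $h$ priorities can be solved in time $N^{O(h)}$ \cite{GTW,Zie}. A condition on which of $h$ colours occur infinitely often is recognized by a deterministic parity automaton with $2^{O(h\log h)}$ states and $O(h)$ priorities \cite{GTW}. An \acro{ltl} formula of length $l$ has a deterministic parity automaton with $2^{2^{O(l)}}$ states and $2^{O(l)}$ priorities \cite{VW,Pit}.

\subsection{Crowd games}

A \emph{crowd game} $G$ has a finite set of positions, each owned by player 1 or 2 and labelled with a priority. It also has roles $R=R_1\uplus R_2$, a modulus $m$, and a finite set of \emph{moves} $(v,\gamma,\Phi,v')$. Here $v$ and $v'$ are positions. If player $i$ owns $v$, then $\Phi$ is a set of guards for $C_i$, and $\gamma$ assigns an $m$-class to each pair in $(R_i\cup\{*\})\times R_i$. The symbol $*$ is the source of newcomers. We require $m$ to be a multiple of the moduli of all tests, and we write $n=|R|$, assuming $n\ge1$.

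To play this move at head counts $x$, player $i$ needs all guards in $\Phi$ to hold. The player chooses numbers $f(r,r')\in\gamma(r,r')$ with $\sum_{r'}f(r,r')=x(r)$ for every $r\in R_i$. The new count of $r'\in R_i$ is $\sum_{r\in R_i\cup\{*\}}f(r,r')$, and the other crowd does not move. Play starts at an initial position with no agents. A player who cannot move loses, and infinite plays are decided by the parity condition.

\begin{lemma}\label{lem:eval}
Given $H$ and a partisan $\phi$, one can construct a crowd game with the same tests and with positions $(q,\phi)$, such that player 1 wins from $(q,\phi)$ with head counts $x$ iff $\phi$ holds at $(q,x)$. It has $\poly(|H|)$ roles, $2^{O(|\phi|)}$ priorities and size $2^{\poly(|H|)}\cdot2^{2^{O(|\phi|)}}$. For \acro{atl} it has $O(1)$ priorities and size $|\phi|\cdot 2^{\poly(|H|)}$. The construction takes time polynomial in these size bounds.
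\end{lemma}

\begin{proof}
Push negations down to the propositions, using $\vee$, the release operator and $\catlb A\psi=\neg\catld A\neg\psi$. Since $\phi$ is partisan, each $\catld A$ now has $C_1\in A$ and $C_2\notin A$, and each $\catlb A$ has $C_2\in A$ and $C_1\notin A$. Player 1 chooses disjuncts and player 2 chooses conjuncts. A literal ends the game, and player 1 wins iff it is true.

At $\catld A\psi$ or $\catlb A\psi$, view $\psi$ as an \acro{ltl} formula over its maximal state subformulas, all of which occur positively. Start a deterministic parity automaton for $\psi$ and repeat the following round. Player 1 announces a set of these subformulas. Player 2 may challenge one of them, and then the game continues with that subformula at the current configuration. Otherwise the automaton reads the set and one step of $H$ is played. The player whose crowd is in $A$ chooses for $A$, and then the other player chooses for everyone else. In particular, $C_i$ is always moved by player $i$. An infinite play eventually stays with one automaton, which supplies the priorities.

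A step of $H$ uses additional roles $(r,a)$ and $(r,\mathit{new})$. A vote sends agents from $r$ to the roles $(r,a)$ and recruits into the roles $(r,\mathit{new})$. It carries the guards of the actions that it uses, with each set $X$ replaced by $X\cup\{(r,a): r\in X,\ a\text{ an action}\}$. The position remembers the named actions and the classes, and so it determines $q'$. Two forced moves then send $(r,a)$ to $\rho(q,r,a,q')$ and $(r,\mathit{new})$ to $r$. The modulus is the least common multiple of the modulus of $H$ and those of the tests. We include one move for each admissible assignment of classes. The size bounds follow, and for \acro{atl} the automata have constant size.

Correctness is by induction on the formula. For a strategic subformula, consider first the game without challenges in which the automaton always reads the set of true subformulas. It is a parity game, so it is positionally determined. The player choosing for $A$ wins it iff $A$ can enforce that player's objective in $H$. Hence player 1 wins it iff the subformula is true. If player 1 wins it, then announcing exactly the true subformulas wins the actual game. If player 2 wins it, then challenging any false announcement wins the actual game, because omitting true subformulas cannot turn $\psi$ from false to true.\qed
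\end{proof}

\subsection{The abstract game}

In the \emph{abstract game} of $G$ the players choose moves but no numbers. We keep track of an $m$-class for each role, initially $\{0\}$. A move of player $i$ is \emph{consistent} if, for each $r\in R_i$, the classes $\gamma(r,r')$ add up to the current class of $r$. The new class of $r'\in R_i$ is the sum of the $\gamma(r,r')$ over $r\in R_i\cup\{*\}$.

A sequence of consistent moves defines a layered graph. Its vertices are the pairs $(r,t)$ such that the class of $r$ at time $t$ is not $\{0\}$. Step $t$ leads from time $t$ to time $t+1$. If player $i$ makes it, its edges are:
\begin{itemize}
\item $(r,t)\to(r',t+1)$ for $r,r'\in R_i$ with $\gamma(r,r')\neq\{0\}$;
\item \emph{recruit edges} $*\to(r',t+1)$ for $r'\in R_i$ with $\gamma(*,r')\ne\{0\}$;
\item $(r,t)\to(r,t+1)$ for each vertex $(r,t)$ of the other player.
\end{itemize}
Every vertex has an incoming edge, and it has an outgoing edge if the play continues. The \emph{date} of a vertex is the last step containing a recruit edge from which the vertex can be reached. Dates never decrease along edges. Vertices of the same date belong to the same player, namely the one who made that step.

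Consider a guard $(T,X_1,\dots,X_d)$ at time $t$. Each argument has an $m$-class, and hence a $\mu$-class. If this is not $\{0\}$, the argument also has a date, the largest date of a vertex $(r,t)$ with $r\in X_j$. List the zero arguments first and the others by increasing date. The \emph{limit value} of the guard is $T_0$ for this order and these classes. Arguments of equal date have the same quantifier, so ties may be broken in any way. A move is \emph{legal} if it is consistent and all its guards have limit value true. A player with no legal move loses.

A \emph{pool of player $i$ from time $s$} is a sequence $(U_t)_{t\ge s}$, where $U_t$ is a set of vertices of player $i$ at time $t$, such that every edge into $U_{t+1}$ starts in $U_t$. In particular, no such edge is a recruit edge. Pools on a finite time interval are defined in the same way. A \emph{leak} is an edge from $U_t$ to a vertex outside $U_{t+1}$. We will use three immediate facts.
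\begin{itemize}
\item The vertices of player $i$ of date less than $s$, at times $t\ge s$, form a pool from $s$. It contains every pool of player $i$ from $s$.
\item A pool from $s$ restricts to a pool from any later time.
\item In a play of $G$, the number of agents in a pool never increases, and it drops in every step with a leak.
\end{itemize}

\begin{definition}
In an infinite abstract play, let $b_i$ be the least $s$ such that player $i$ has a pool from $s$ with infinitely many leaks, or $\infty$ if there is none. If $b_1\ne b_2$, the player with the smaller value loses. Otherwise the parity condition decides.
\end{definition}

Both players may appear to draw on an infinite supply, as in Example~\ref{ex:attrition}. The definition blames the one whose supply was fixed first. The next proof adapts the tracking lists of \cite{BDGGG} to this condition.

\begin{lemma}\label{lem:parity}
If $G$ has $h$ priorities, its abstract game is the unfolding of a parity game $P$ with $|G|\,(m+1)^n\,2^{\poly(n,h)}$ nodes and $O(n^2+h)$ priorities. The game $P$ can be constructed in time polynomial in this bound.
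\end{lemma}

\begin{proof}
A node of $P$ stores the position, the classes, and the order of the dates of the current vertices. These data can be updated move by move, and by Lemma~\ref{lem:dom} the legal moves can be computed from them. It remains to compare $b_1$ and $b_2$.

\emph{Checkpoints.} We also store a list of earlier times, called checkpoints, from oldest to newest. A checkpoint $s$ is represented only by the reachability relation between the vertices at time $s$ and the current vertices. It \emph{separates} two current vertices if they have different sets of ancestors at time $s$. Here every vertex counts as its own ancestor. After each step we update the relations and append the current time. Then, going from oldest to newest, we delete each checkpoint that separates no pair left unseparated by the retained older ones. Each retained checkpoint strictly refines a partition of at most $n$ vertices, so fewer than $n$ remain. There are thus $2^{O(n^3)}$ possible lists.

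Fix an infinite play. A checkpoint is \emph{permanent} if it is never deleted, and there are fewer than $n$ of these. A \emph{permanent cone} is the set of vertices reachable from one vertex at a permanent checkpoint. An edge between two vertices is \emph{crossing} if it increases the date or enters a permanent cone from outside. We claim that for every $s$,
\begin{equation}\label{eq:claim}
b_i\le s\quad\text{iff}\quad
\begin{array}{l}\text{infinitely many crossing edges start at}\\ \text{vertices of player $i$ of date less than $s$.}\end{array}
\end{equation}

\emph{Right to left.} Suppose infinitely many of these edges increase the date. Then infinitely many of them start at one date $a<s$, and the vertices of player $i$ of date at most $a$ form a pool from $s$ with infinitely many leaks. Otherwise infinitely many of the edges enter one permanent cone. Then the vertices of player $i$ of date less than $s$ outside that cone form such a pool.

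\emph{Left to right.} Suppose there are only finitely many such edges. Choose $t_0\ge s$ later than all of them and later than all permanent checkpoints. Partition the vertices of player $i$ of date less than $s$, at times at least $t_0$, into finitely many \emph{lanes}, according to the permanent cones that contain them. An edge starting in a lane is not crossing, so it ends in the same lane. An edge ending in a lane after time $t_0$ starts at a vertex of date less than $s$, hence in the same lane.

Let $y$ be a vertex at time $u$ in a lane $\Lambda$. We show that $y$ reaches all but finitely many vertices of $\Lambda$. Take a time after $u$ by which all non-permanent checkpoints earlier than $u$ have been deleted. Let $s'\ge u$ be the oldest non-permanent checkpoint in the list just after this time is appended. Let $t$ be the time at which $s'$ is deleted. The older checkpoints are then exactly the permanent ones, so all vertices of $\Lambda$ at time $t$ have the same ancestors at time $s'$. Some path from $y$ reaches $\Lambda$ at time $t$, and it passes through one of these ancestors. Hence $y$ reaches all of $\Lambda$ at time $t$, and by induction at all later times.

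Now take a pool of player $i$ from $s$, and a leak after time $t_0$. It ends at a vertex $y$ of some lane $\Lambda$. No descendant of $y$ is in the pool, so the pool meets $\Lambda$ in finitely many vertices. Thus every lane contains finitely many leaks, and $b_i>s$. This proves (\ref{eq:claim}).

\emph{Colours.} By (\ref{eq:claim}), the loser is the owner of the oldest date from which infinitely many crossing edges start. If there is no such date, the parity condition decides. Rank the dates of the current vertices from oldest to newest. In each step, emit the priority of the position and the following colours:
\begin{itemize}
\item $(i,j,0)$, if an edge from a vertex of player $i$ whose date has rank $j$ increases the date;
\item $(i,j,p)$, if an edge from such a vertex enters, from outside, the set reachable from some vertex at the $p$-th checkpoint;
\item $D_j$, if the date of rank $j$ disappears, and $E_p$, if the $p$-th checkpoint is deleted.
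\end{itemize}
Call $(i,j,p)$ \emph{lasting} if it occurs infinitely often while $D_1,\dots,D_j$ and $E_1,\dots,E_p$ occur finitely often.

Both lists grow only at the end. So an entry that stays forever eventually has a fixed place, with no deletions at or before that place. Conversely, a place that is occupied infinitely often and has only finitely many such deletions eventually holds one fixed entry. Lasting colours therefore correspond to the dates from which infinitely many crossing edges start, and a smaller $j$ means an older date. The loser is the player $i$ in a lasting colour with least $j$, if there is one.

The winner thus depends only on which of $O(n^2+h)$ colours occur infinitely often. Taking the product with a parity automaton for this condition gives $P$.\qed
\end{proof}

\subsection{From abstract strategies to real ones}

Fix a positional winning strategy $\sigma$ in $P$, belonging to either player $i$. We refer to this player as she, and to the opponent as he. Let $N$ be the number of nodes of $P$, and put
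\[
B(L)=N\,2^n(L+1)^n .
\]
When she recruits, she cannot know how many agents he will recruit later. The next lemma shows that only the agents he already has matter.

\begin{lemma}\label{lem:leaks}
Consider a play of $G$ up to time $t$ whose moves are legal in the abstract game and follow $\sigma$. Suppose the opponent has at most $L$ agents at time $s\le t$. Then every pool of player $i$ on $[s,t]$ has leaks in at most $B(L)$ steps.
\end{lemma}

\begin{proof}
Call a vertex of the opponent at a time $u\ge s$ \emph{old} if its date is less than $s$. For $u\in[s,t]$, let $y_u(r)$ be the head count of $r$ at time $u$ if $(r,u)$ is old, and $0$ otherwise. The old vertices form a pool, so $y_u(r)\le L$.

Suppose her pool $U$ has leaks in more than $B(L)$ steps. Then two of these steps $u<u'$ start at the same node of $P$, with the same roles in $U_u$ and $U_{u'}$, and with $y_u=y_{u'}$. Form the infinite abstract play that follows the given one up to time $u$ and then repeats steps $u,\dots,u'-1$ forever. It follows $\sigma$, so she wins it. Repeating $U$ gives her a pool from $s$ with infinitely many leaks, so $b_i\le s$.

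After time $s$, a vertex of the opponent is old iff all edges into it start at old vertices. Since $y_u=y_{u'}$, the set of old roles in the new play repeats with the loop. Label each old vertex, and each edge leaving one, with the number of agents on the corresponding vertex or edge of the original play. This is well defined where two copies of the loop meet, again because $y_u=y_{u'}$. All labels are positive integers. The label of an old vertex is the sum over its outgoing edges, and after time $s$ it is also the sum over its incoming edges.

Every pool of the opponent from $s$ consists of old vertices. Its total label never increases and drops in each step with a leak, so it has finitely many leaks. Hence $b_{3-i}>s\ge b_i$ and she loses, a contradiction.\qed
\end{proof}

\begin{theorem}\label{thm:equiv}
A crowd game with cap-free tests has the same winner as its abstract game.
\end{theorem}

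\begin{proof}
The game $P$ is determined, so it suffices to turn $\sigma$ into a winning strategy in $G$. Let $c$ be as in Lemma~\ref{lem:dom} for all tests of $G$. Let $L_s$ be the total number of agents at time $s$. We regard agents as individuals travelling along edges.

\emph{The strategy.} She plays the moves prescribed by $\sigma$, and she keeps her agents in \emph{squads} that are never split. On each recruit edge of step $s$, the number of squads she brings in is the least number in the class of that edge which is at least
\[
m\,(L_s+1)\,(2n)^{B(L_s)+1}.
\]
She forms the squads one after another. Each has a size congruent to $1$ modulo $m$ and at least $c(1+Z)$, where $Z$ is the number of agents of both crowds that exist before it. A set of squads therefore has as many agents as squads, up to $m$-class.

Suppose one of her vertices holds $y\ge 2nm$ squads when she moves. It has at most $n$ outgoing edges. To each edge but the last she gives the largest number of squads that lies in its class and is at most $y/n$. This number exceeds $y/n-m\ge y/(2n)$. The last edge gets the rest, which is at least $y/n$ and lies in the right class because the move is consistent. So every edge receives at least the fraction $1/(2n)$ of the squads.

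We prove by induction on $t$ that this strategy can be followed up to time $t$, and that:
\begin{enumerate}
\item[(I)] the moves before time $t$ are legal and follow $\sigma$;
\item[(II)] each of her vertices up to time $t$ holds at least $2nm(L_s+1)$ squads, where $s$ is its date.
\end{enumerate}
Both statements are vacuous for $t=0$. Assume them for $t$.

\emph{Guards.} Take any guard, and a non-zero argument of it that counts her agents. Let $s$ be the date of this argument. By (II) it contains more than $L_s$ squads, while at most $L_s$ squads were recruited before step $s$. By the definition of dates it contains none recruited after step $s$. So its newest squad comes from step $s$.

Order the arguments by date, and break ties among hers by the order in which their newest squads were formed. Then each of her non-zero arguments is preceded only by arguments made up of agents that existed before its newest squad. These arguments count disjoint sets of agents. By the choice of squad sizes, all her arguments are dominant.

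If it is her turn, $\sigma$ prescribes a legal move. Its guards hold by Lemma~\ref{lem:dom}(a), and by (II) she can distribute her squads as described. If it is his turn, any move he can play in $G$ is consistent. Its guards hold, and in them her arguments are the opposing ones. By Lemma~\ref{lem:dom}(b) their limit values are true, so the move is legal. This proves (I) for $t+1$.

\emph{Supply.} Take one of her vertices at time $t+1$, of date $s$. For $u\in[s+1,t+1]$ let $U_u$ be the set of its ancestors at time $u$. No recruit edge later than step $s$ leads to an ancestor, so $U$ is a pool. The set $U_{s+1}$ contains the end of a recruit edge of step $s$, so it holds at least $m(L_s+1)(2n)^{B(L_s)+1}$ squads.

Step $s$ was hers, so the opponent has at most $L_s$ agents at time $s+1$. By Lemma~\ref{lem:leaks}, $U$ has leaks in at most $B(L_s)$ steps. A step without a leak preserves the number of squads in $U$. Any other step preserves at least the fraction $1/(2n)$, because each vertex of $U_u$ has an edge into $U_{u+1}$. This proves (II) for $t+1$.

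\emph{Outcome.} She is never unable to move, so she wins all finite plays. An infinite play gives an abstract play that follows $\sigma$. In it $b_1=b_2=\infty$, since every pool starts with finitely many agents. She wins that abstract play, so the parity condition is in her favour.\qed
\end{proof}

The strategy needs little information. It observes the moves, which record only classes, and it looks at the total number of agents only when it recruits.

\section{Model checking and the size of coalitions}\label{sec:mc}

We now combine the reductions of Section~\ref{sec:equiv} and show that their hypotheses are needed. We then turn to the number of agents that a winning coalition must have.

\subsection{Model checking with unboundedly many agents}

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a set of tests closed under substituting natural numbers for arguments. Consider the problem of deciding $H\models\phi$, for an open \acro{rcgs} $H$ with tests from $\Gamma$ and a partisan formula $\phi$.
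\begin{enumerate}
\item If all tests in $\Gamma$ are cap-free, the problem is \exptime-complete for \acro{atl} and \twoexptime-complete for \acro{atl}$^*$.
\item Otherwise it is undecidable, even for the fixed formula $\catld{C_1}\Diamond\mathit{halt}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Construct the game of Lemma~\ref{lem:eval} with initial position $(q_0,\phi)$, and solve the parity game of Lemma~\ref{lem:parity}. By Theorem~\ref{thm:equiv} this decides $H\models\phi$. The time is $2^{\poly(|H|,|\phi|)}$ for \acro{atl} and $2^{\poly(|H|)\cdot 2^{O(|\phi|)}}$ for \acro{atl}$^*$.

\emph{Lower bounds.} Model checking \acro{atl}$^*$ is \twoexptime-hard on finite structures \cite{AHK}, and these are open \acro{rcgs} without roles.

For \acro{atl} we use the population control problem, which is \exptime-complete \cite[Theorem 2.5]{BDGGG}. There $k$ tokens start in the initial state of a complete nondeterministic finite automaton. In each round a controller chooses a letter, and an opponent moves every token along a transition with that letter. The question is whether, for every $k\ge1$, the controller can bring all tokens to a target state at the same time.

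Let the controller be a named agent, let $R_1$ be the set of automaton states, and take $R_2=\emptyset$ and $m=1$. At $q_0$ the crowd $C_1$ recruits into the initial role. Then the controller's choice of a letter alternates with a vote in which the actions of a role are its transitions for that letter. The function $\delta$ moves to a state labelled $\mathit{lost}$ if nobody was recruited or if only the target role is occupied. By determinacy, $\catld{C_1}\Box\neg\mathit{lost}$ holds iff the instance is negative. No guards are used.

\emph{Undecidability.} Let $T\in\Gamma$ have a cap, witnessed as in Definition~\ref{def:cap} at argument $z_j$. Let $W\subseteq K_j$ be the finite non-empty set of good values, and put $w=\max W\ge1$. Let $T'\in\Gamma$ be the result of substituting the witnessing values for $z_1,\dots,z_{j-1}$. Take for $m$ the modulus of $T$. Assign to $C_1$ the arguments with the same mark as $z_j$, and assign the others to $C_2$. Then $T'$ can be used in a guard for $C_1$ if $z_j$ is own, and for $C_2$ if $z_j$ is opposing. Call that crowd the \emph{holder}.

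An \emph{inspection} of a set $X\subseteq R_1$ runs as follows.
\begin{enumerate}
\item The function $\delta$ checks that $x(X)\in K_j$. If not, the inspection fails.
\item For $l=j+1,\dots,d$ in turn, the crowd to which $z_l$ is assigned must recruit a number in $K_l$ into an empty auxiliary role.
\item The holder must recruit a non-empty group into a further auxiliary role. This role has an action guarded by $T'$, applied to $X$ and the roles from step 2.
\item If the holder is $C_1$, the inspection is passed iff this action receives a vote. If the holder is $C_2$, it is passed iff this action receives none.
\end{enumerate}
The requirements in steps 2 and 3 concern only classes, so $\delta$ can check them. A violation by $C_1$ ends the inspection as failed, and one by $C_2$ ends it as passed. At the end the auxiliary agents are retired. Steps 2--4 are the game described by $T_j$. So $C_1$ can force a pass if $x(X)\in W$, and otherwise $C_2$ can force a failure.

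Now take a deterministic two-counter machine started with zero counters. Its halting problem is undecidable \cite{Min}. Store its control state in $Q$, and its counters as the head counts of two roles of $C_1$. Zero tests are done by $\delta$. For an increment, $C_1$ must recruit a non-empty group into an empty role $g_1$. For a decrement, it must vote a non-empty group from the counter into $g_1$. In both cases it must also recruit non-empty groups into empty roles $g_2,\dots,g_w$, and then $X=\{g_1,\dots,g_w\}$ is inspected. A violation or a failed inspection leads to a sink not labelled $\mathit{halt}$. After a pass, the agents in $g_1$ join the counter or are retired, as the instruction requires, and those in the other $g_l$ are retired.

Here $x(X)\ge w=\max W$, so $x(X)\in W$ iff every $g_l$ holds exactly one agent. Thus $C_1$ can force a faithful simulation, and $C_2$ can punish any other behaviour. The formula $\catld{C_1}\Diamond\mathit{halt}$ holds iff the machine halts.\qed
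\end{proof}

The theorem also explains why $\delta$ reads only classes. A transition that branches on a rule $T$ lets a crowd demonstrate both $T$ and $\neg T$. Suppose both are cap-free when all arguments are marked as own. Fix all arguments but one, and let that one range over an infinite $\mu$-class. There $T$ is eventually constant, so one of $T$ and $\neg T$ holds finitely often, and therefore never. It follows that $T$ depends only on the $\mu$-classes of its arguments.

The restriction on formulas is needed as well.

\begin{proposition}\label{prop:sides}
Model checking arbitrary \acro{atl} formulas on open \acro{rcgs} is undecidable, even with one crowd, no guards and $m=1$.
\end{proposition}

\begin{proof}
Use the simulation above with $w=1$. Replace each inspection by a step in which role $g_1$ has two actions. If both receive votes, go to a sink labelled $\mathit{split}$, and otherwise continue. At such a step $\catld{C_1}{\bigcirc}\mathit{split}$ holds iff $g_1$ contains at least two agents. So
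\[
\catld{C_1}\bigl((\neg\catld{C_1}{\bigcirc}\mathit{split})\ \mathcal U\ \mathit{halt}\bigr)
\]
holds iff the machine halts.\qed
\end{proof}

\subsection{The size of coalitions}

Call $H$ \emph{plain} if it is closed, has $m=1$, and uses only monotone tests without congruences. Fix roles $r_1\in R_1$ and $r_2\in R_2$ and a partisan formula $\phi$. For $\ell\ge1$, let $\kappa(\ell)$ be the least $k\ge1$ such that $\phi$ holds at $q_0$ with $k$ agents in $r_1$, $\ell$ agents in $r_2$ and no others. Put $\kappa(\ell)=\infty$ if there is no such $k$.

\begin{theorem}\label{thm:gap}
Let $H$ be plain and $\phi$ partisan. For some $n$ polynomial in $|H|$, exactly one of the following holds:
\begin{enumerate}
\item $\kappa(\ell)=\infty$ for all large $\ell$;
\item $\kappa$ is bounded;
\item $\kappa$ is finite, and $\Omega((\log\ell)^{1/n})\le\kappa(\ell)\le 2^{O(\ell^n)}$, with constants depending on $H$ and $\phi$.
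\end{enumerate}
The case can be determined within the time bounds of Theorem~\ref{thm:main}(1). For every integer $e\ge1$, both $\kappa(\ell)=2^{\Theta(\ell^e)}$ and $\kappa(\ell)=\Theta((\log\ell)^{1/e})$ occur.
\end{theorem}

\begin{proof}
Take the game of Lemma~\ref{lem:eval}, and let $n$ be its number of roles. It has modulus $1$ and no recruitment. A player who wins with a positive number of agents also wins with one more: the extra agent copies an existing one, which disables none of that player's moves and enables none of the opponent's. By determinacy, $\kappa$ is non-decreasing.

Let $G_{21}$ be this game preceded by two moves, in which first player 2 recruits a non-empty group into $r_2$ and then player 1 recruits one into $r_1$. Let $G_{12}$ have the opposite order. Then $\kappa$ is finite everywhere iff player 1 wins $G_{21}$, and it is bounded iff player 1 wins $G_{12}$. We can solve both games by Lemma~\ref{lem:parity} and Theorem~\ref{thm:equiv}.

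It remains to prove the bounds when player 1 wins $G_{21}$ and loses $G_{12}$. In $G_{21}$ she uses the strategy of Theorem~\ref{thm:equiv}, except that all squads have size $(c+1)^d(\ell+1)$, where $d$ bounds the arity of the tests. Only the treatment of guards changes. His arguments have date $0$ and sum to at most $\ell$, and hers have date $1$. So her non-zero arguments can be given dominant values that are at most one squad size. Lemma~\ref{lem:dom} applies to these values, and by monotonicity its conclusions also hold for her actual head counts. She recruits $(\ell+1)(2n)^{B(\ell)+1}$ squads, so $\kappa(\ell)\le2^{O(\ell^n)}$.

The same argument for player 2 in $G_{12}$ gives a constant $C$ such that $2^{Ck^n}$ opponents defeat $k$ agents. Hence $\kappa(\ell)>k$ whenever $\ell\ge2^{Ck^n}$, which is the lower bound.

For the examples, $C_2$ first divides its agents among roles $\mathit{full}_1,\dots,\mathit{full}_e$, with $\ell_j$ agents in $\mathit{full}_j$. A \emph{tick} moves a non-empty group from one role $\mathit{full}_j$ to a role $\mathit{spent}_j$, and returns all agents of $\mathit{spent}_{j'}$ to $\mathit{full}_{j'}$ for all $j'<j$. The counts of $(\mathit{full}_e,\dots,\mathit{full}_1)$ decrease lexicographically, and moving single agents visits every value. So the largest possible number of ticks is $\tau(\ell)=\max\prod_j(\ell_j+1)-1=\Theta(\ell^e)$, where the maximum is over all divisions.

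In each round $C_2$ must tick, or else play ends in a safe sink. Then $C_1$ must split its active agents into two non-empty groups, or else play ends in a sink labelled $\mathit{lost}$. A named agent retires one of the two groups. For $\phi=\catld{C_1}\Box\neg\mathit{lost}$ we get $\kappa(\ell)=2^{\tau(\ell)}$. If we exchange the crowds and negate the formula, $\kappa(\ell)$ becomes the least $k$ with $2^{\tau(k)}>\ell$, which is $\Theta((\log\ell)^{1/e})$.\qed
\end{proof}

A natural further question is whether $\kappa(\ell)=O(\ell)$, that is, whether the system tolerates some constant fraction of hostile agents. No algorithm answers it.

\begin{proposition}\label{prop:poly}
For plain structures without guards and $\phi=\catld{C_1}\Box\neg\mathit{lost}$, no algorithm distinguishes the case $\kappa(\ell)=O(\ell)$ from the case in which $\kappa$ is not bounded by any polynomial.
\end{proposition}

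\begin{proof}
Consider probabilistic finite automata with one start state and transition probabilities in $\{0,\frac12,1\}$. It is undecidable whether such an automaton $\mathcal P$ accepts some word with probability greater than $\frac12$ \cite{CL}, \cite[Theorem 1]{Rote}. Call $\mathcal P$ \emph{positive} if it does.

We use a version of the amplification of Gimbert and Oualhadj \cite{GO}; see also \cite{Rote}. The automaton $\mathcal P'$ reads a sequence of \emph{trials}, each a delimited list of words. At the start of a trial it guesses yes or no with a fair coin, and then it runs $\mathcal P$ on each word. If all results agree with the guess, it enters an absorbing state for that answer. Otherwise it goes on to the next trial. Ill-formed input sends non-absorbing states to the no-state, and only the yes-state accepts.

If $\mathcal P$ is not positive, each trial gives yes at most as often as no, so $\mathcal P'$ is not positive. If $\mathcal P$ accepts $u$ with probability $p>\frac12$, then $M$ trials of $j$ copies of $u$ are rejected by $\mathcal P'$ with probability at most
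\begin{equation}\label{eq:amp}
\Bigl(\frac{1-p}{p}\Bigr)^j+\exp(-Mp^j/2).
\end{equation}
The two terms bound the probabilities of answering no and of not answering. So $\mathcal P'$ accepts words with probability arbitrarily close to $1$.

Apply the construction again to obtain $\mathcal P''$, with state set $S$. Suppose $\mathcal P$ is positive, and fix $0<\varepsilon<\frac12$. Using (\ref{eq:amp}) with $p\ge1-\varepsilon$ and $M=4^j$, we get words of length $O(j4^j)$ that $\mathcal P''$ rejects with probability at most $(2\varepsilon)^j+\exp(-2^{j-1})$. As $\varepsilon$ is arbitrary, for every $C$ there are arbitrarily large $\ell$ and words of length at most $\ell$ rejected with probability less than $\ell^{-C}$.

Let $C_1$ have a role for each state in $S$, with $r_1$ the start state. In each round $C_2$ must retire at least one agent, or else play ends in a safe sink. Then a named agent picks a letter, and $C_1$ divides each role into two possibly empty parts. For each role, the named agent decides which part goes to which of its two equiprobable successors, which may coincide. A state labelled $\mathit{lost}$ is entered if all agents of $C_1$ are in the accepting role. At most $\ell$ letters are played.

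If $\mathcal P$ is not positive, let $C_1$ divide as evenly as possible. Compare its head counts with $k$ times the distribution of $\mathcal P''$ on the letters played. Stochastic matrices do not increase the distance in the $1$-norm, and rounding adds at most $|S|$ per letter. So at most $k/2+\ell|S|$ agents are ever in the accepting role, and $\kappa(\ell)\le2|S|\ell+1$.

If $\mathcal P$ is positive, let $C_2$ retire one agent per round. Let the named agent play a word of length at most $\ell$ with rejection probability $\eta$. Give each agent of $C_1$ as weight the probability that the rest of the word is rejected from its role. The total weight starts at $k\eta$. For each role, the two ways of assigning its parts preserve the weight on average, so one of them does not increase it. At the end the weight is the number of agents outside the accepting role. Hence $C_1$ loses if $k\eta<1$, and $\kappa$ is not bounded by any polynomial.\qed
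\end{proof}

\section{Conclusions, related and future work}\label{sec:concl}

Roles were introduced in \cite{DKPP} to make the cost of verification polynomial in the number of agents. We have shown that for partisan formulas and cap-free tests the cost does not depend on that number at all. This holds even when agents on both sides change roles and newcomers keep arriving. Admitting a single test with a cap, together with its instances with constants, makes the problem undecidable. So does letting a crowd change sides.

The closest earlier work is that of Bertrand et al.\ \cite{BDGGG}, and three of our tools come from it. Our pools correspond to complements of their accumulators, our checkpoints are a variant of their tracking lists, and they too realize an abstract strategy by pumping and even splitting. What we add is the treatment of two crowds that constrain each other, through dates and Lemma~\ref{lem:leaks}, together with repeated recruitment, counting, and the classification of tests. Later work in that line treats one population that moves at random \cite{GMT} or resolves the choices of an automaton \cite{HIK}. A different line concerns coalitions that do not know their own size \cite{BBLM}.

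Synchronous systems whose transitions see which local states are occupied go back to Emerson and Namjoshi \cite{EN}, in a setting without games. Kouvaros and Lomuscio \cite{KL} study a parameterized version of \acro{atl} and treat a special class of systems by counter abstraction. The framework of \cite{DG} is incomparable with ours: it allows all Presburger tests, which is possible because its agents have no local state. Pauly \cite{Pau} decides quantified statements about games whose parameters are countdown values. Our rule that the older supply takes the blame is close in spirit to the games with bound guess actions of Colcombet and G\"oller \cite{CG}, where players promise bounds on regular cost functions during play. Their theorem may give another route to decidability in the absence of guards.

Two questions remain open here. The undecidable half of Theorem~\ref{thm:main} uses constants and recruitment, and we do not know where the boundary lies without them. Also, our formulas speak about global states and cannot follow an individual member of a crowd. It would be useful to know how far the dichotomy extends to properties such as ``every train is eventually served''.

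\end{document}
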